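\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\huge A Short Proof of the Limiting-System Test for Semistability of Uniformly Stable Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Hui states that a Lyapunov stable system with globally Lipschitz nonlinearities and bounded continuous time-varying delays is semistable if it has a semistable limiting system with constant delays. We give a direct proof that uses one convergent subsequence and Gronwall's inequality. We make explicit two conditions on which the original proof also relies: stability is uniform in the starting time, and the set of admissible histories contains the limit points of the solutions considered, as it does when it is closed. Examples show that the statement is false if either condition is omitted.
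\end{abstract}

\section{Introduction}

In a network of agents seeking agreement, every agreed value is an equilibrium, so no single equilibrium attracts all nearby solutions. The appropriate requirement is \textit{semistability} \cite{BB}: equilibria are Lyapunov stable, and solutions starting near them converge. For consensus protocols with constant communication delays, this property was studied in \cite{CHHR}. When the delays vary and are merely continuous, the usual Lyapunov--Krasovskii functionals are hard to use, and one would like to reduce the problem to the constant-delay case.

Hui \cite[Theorem 3.1]{Hui} gave such a reduction by adapting the method of limiting equations \cite{Sell,Artstein}. It says that a Lyapunov stable system inherits semistability from a limiting system with constant delays. For later developments see \cite{HuiACC,HuiTAC}; our comparison of proofs is with the text of \cite{Hui}. The argument there rests on three lemmas. The central one asserts that the whole positive limit set of a solution is invariant under the limiting system. To obtain it, translates of the solution are placed in a delay differential inclusion, a compactness theorem for such inclusions is applied on successive unit intervals, and the resulting pieces are joined by a diagonal argument.

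In this note, we prove the theorem without that lemma or its machinery. A single limit point suffices, and a solution of the limiting system from that point need not be constructed, since the initial value problem already supplies it. We follow this solution for a finite time, until it is close to its final equilibrium. Gronwall's inequality shows that the original solution comes close as well, and stability keeps it there. The ingredients are classical. Comparison over finite time windows is standard for asymptotically autonomous equations \cite{SY} and underlies the asymptotic pseudotrajectories of \cite{BH}. The fact that a stable limit point must be the limit is used in \cite{BB} and in \cite{Hui}. Our contribution is the short route they give to this theorem.

Two conditions are used in the proof in \cite{Hui} without being stated. First, stability is defined there for solutions starting at time zero, but Lemma 2.1 of \cite{Hui} needs it at arbitrarily late times. Second, the hypotheses are imposed on a set $\cD$ of histories and are then applied to limit points, which must therefore belong to $\cD$. We assume both conditions. They cost nothing in the applications of \cite{Hui}, where $\cD$ is the whole space and stability is verified by a Razumikhin theorem that yields uniform stability. With either one omitted, the statement is false (Examples~\ref{ex1} and~\ref{ex2}).

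\section{Mathematical Preliminaries}

Fix $h>0$, and let $\cC=\cC([-h,0],\R^n)$ carry the supremum norm $\|\cdot\|$. We identify vectors with constant functions and write $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. We study
\begin{equation}\label{DS}
\dot x(t)=f(x(t))+g(x(t-\tau_1(t)),\ldots,x(t-\tau_m(t))),
\end{equation}
where $f$ and $g$ are globally Lipschitz and each $\tau_k:\R\to[0,h]$ is continuous. Given constants $h_k\in[0,h]$, we compare (\ref{DS}) with
\begin{equation}\label{LS}
\dot z(t)=F(z_t),\qquad F(\psi):=f(\psi(0))+g(\psi(-h_1),\ldots,\psi(-h_m)).
\end{equation}
Let $L$ be a Lipschitz constant of $F:\cC\to\R^n$. Each system has a unique solution for all $t\ge0$ from every initial history \cite[Ch.~2]{HV}. We denote by $x(\phi)$ and $z(\psi)$ the solutions with $x_0=\phi$ and $z_0=\psi$. The two systems share the equilibrium set $\cE=\{e\in\R^n:F(e)=0\}$.

A set $\cD\subseteq\cC$ is \textit{invariant} if $x_t(\phi)\in\cD$ for all $\phi\in\cD$ and $t\ge0$. The set $\omega(\phi)$ consists of the limits of $x_t(\phi)$ along sequences of times tending to infinity. In what follows, $\cD$ is invariant.

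\begin{definition}\label{stab}
System (\ref{DS}) is \textit{Lyapunov stable} relative to $\cD$ if, for each $e\in\cE\cap\cD$ and $\varepsilon>0$, there is $\delta>0$ such that, for all $\phi\in\cD$ and $s\ge0$,
\begin{equation}\label{trap}
\|x_s(\phi)-e\|<\delta\quad\Longrightarrow\quad\|x_t(\phi)-e\|<\varepsilon\ \text{ for all }t\ge s.
\end{equation}
It is \textit{semistable} relative to $\cD$ if, in addition, for each $e\in\cE\cap\cD$, $x_t(\phi)$ converges as $t\to\infty$ for all $\phi\in\cD$ sufficiently close to $e$. The same terms apply to the autonomous system (\ref{LS}), with $z$ in place of $x$ and $s=0$.
\end{definition}

Uniform stability in the usual sense \cite[Ch.~5]{HV} implies (\ref{trap}). Next, along a solution of (\ref{DS}), set
\begin{equation}\label{defect}
\cX(t):=\dot x(t)-F(x_t).
\end{equation}
This is the error made in replacing each $\tau_k(t)$ by $h_k$.

\begin{definition}[{\cite[Definition 3.1]{Hui}}]\label{lim}
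System (\ref{LS}) is a \textit{limiting delay system} of (\ref{DS}) relative to $\cD$ if each solution $x(\phi)$, $\phi\in\cD$, admits a sequence $t_j\to\infty$ such that $\cX(t_j+\cdot)\to0$ uniformly on compact subsets of $[0,\infty)$.
\end{definition}

\begin{assumption}\label{A}
For each $e\in\cE\cap\cD$, we have $\omega(\phi)\subseteq\cD$ for all $\phi\in\cD$ sufficiently close to $e$.
\end{assumption}

\begin{remark}
Assumption~\ref{A} is automatic if $\cD$ is closed, for instance if $\cD$ is $\cC$ or the cone of nonnegative histories. For a Lyapunov stable system, it also holds if $\cD$ is open or is the space $W^{1,\infty}$ of Lipschitz histories. Indeed, a solution starting near $e$ stays in a small closed ball about $e$ and has a bounded derivative, so its limit points lie in that ball and are Lipschitz.
\end{remark}

Besides the Arzel\`a--Ascoli theorem, we use only Gronwall's inequality: if $d$ is continuous, $a$ is nondecreasing, and $d(T)\le a(T)+L\int_0^T d(\sigma)\,{\rm d}\sigma$ for all $T\ge0$, then $d(T)\le a(T)\exp(LT)$.

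\section{Main Results}

\subsection{Semistability of General Nonlinear Systems}

\begin{theorem}\label{main}
Let $\cD\subseteq\cC$ be invariant and satisfy Assumption~\ref{A}. Suppose that, relative to $\cD$, system (\ref{DS}) is Lyapunov stable in the sense of (\ref{trap}), and (\ref{LS}) is a semistable limiting delay system of (\ref{DS}). Then (\ref{DS}) is semistable relative to $\cD$. Moreover, solutions starting in $\cD$ sufficiently close to a point of $\cE\cap\cD$ have their limits in $\cE\cap\cD$.
\end{theorem}

\begin{IEEEproof}
Fix $e\in\cE\cap\cD$, and choose $r>0$ so that $z_t(\psi)$ converges whenever $\psi\in\cD$ and $\|\psi-e\|\le r$. For every $\phi\in\cD$ close enough to $e$, we have $\omega(\phi)\subseteq\cD$, and $x=x(\phi)$ satisfies $\|x_t-e\|\le r$ for all $t\ge0$. We show that such an $x$ converges.

Take the times $t_j$ of Definition~\ref{lim}. Since $x$ is bounded, so is $\dot x$ on $[0,\infty)$, by (\ref{DS}). By the Arzel\`a--Ascoli theorem on $[-h,0]$, we may pass to a subsequence with $x_{t_j}\to\psi$. Then $\psi\in\omega(\phi)\subseteq\cD$ and $\|\psi-e\|\le r$, so $z=z(\psi)$ converges, say $z(t)\to p\in\R^n$. As $z$ is bounded and $\dot z(t)\to F(p)$, we have $F(p)=0$.

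Put $d_j(T)=\|x_{t_j+T}-z_T\|$. Subtracting the integrated forms of (\ref{defect}) and (\ref{LS}) gives
\[
d_j(T)\le d_j(0)+\int_0^T|\cX(t_j+\sigma)|\,{\rm d}\sigma+L\int_0^T d_j(\sigma)\,{\rm d}\sigma ,
\]
where $d_j(0)$ also bounds $|x(t_j+\theta)-z(\theta)|$ for $\theta\in[-h,0]$. For fixed $T$, the first two terms on the right tend to zero as $j\to\infty$. Hence $d_j(T)\to0$ by Gronwall's inequality.

Given $\delta>0$, choose $T$ with $\|z_T-p\|<\delta$. Then
\begin{equation}\label{enter}
\|x_{t_j+T}-p\|\le d_j(T)+\|z_T-p\|<\delta\quad\text{for all large }j.
\end{equation}
Thus $p\in\omega(\phi)\subseteq\cD$, and (\ref{trap}) applies at the equilibrium $p$. For any $\varepsilon>0$, take the corresponding $\delta$ and a time $s=t_j+T$ satisfying (\ref{enter}). Then $\|x_t-p\|<\varepsilon$ for all $t\ge s$. Therefore $x_t\to p$.
\end{IEEEproof}

\begin{remark}
The proof does not use the connectedness of $\cE$, which is a standing assumption in \cite{Hui}, or the Lyapunov stability of (\ref{LS}). From Definition~\ref{lim} it needs only $\int_0^T|\cX(t_j+\sigma)|\,{\rm d}\sigma\to0$ for each $T$. Note also that the last assertion of Theorem~\ref{main} implies Assumption~\ref{A}, so that assumption is necessary for the conclusion.
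\end{remark}

\begin{remark}
The order of the choices matters. Definition~\ref{lim} provides just one sequence of times, and we extract the limit point from it. The proof of \cite[Lemma 3.1]{Hui} starts from an arbitrary limit point and needs $\cX$ to be small after the times leading to that point, which the definition does not guarantee.
\end{remark}

The next two examples play no part in the proof. They show that the two conditions discussed in the Introduction cannot be omitted. In both, $h=3$, all $h_k$ are zero, and $\cE$ is a line.

\begin{example}[Stability from time zero is not enough]\label{ex1}
Let $\cD=\cC$ and consider
\begin{equation}\label{cex1}
\dot u(t)=0,\qquad\dot y(t)=-y(t-\tau(t)).
\end{equation}
We build $\tau$ from the \textit{pulse} $b(\sigma)=\min\{\sigma,39-12\sigma\}$, $0\le\sigma\le13/4$. On this interval, let $q$ solve $\dot q(\sigma)=-q(\sigma-b(\sigma))$ with $q(0)=1$, and put $M=\max|q|$. We have $q(\sigma)=1-\sigma$ on $[0,3]$ and $|q(\sigma)+2|\le M/4$ on $[3,13/4]$. Hence $M\le2+M/4$, so that
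\[
M\le8/3,\qquad\lambda:=|q(13/4)|\ge4/3.
\]
Set $\tau=0$ for $t\le0$, and divide $[0,\infty)$ into consecutive blocks $j=1,2,\ldots$. Block $j$ consists of a \textit{rest} of length $j\ln\lambda$, on which $\tau=0$, followed by $j$ pulses. The function $\tau$ is continuous with values in $[0,3]$.

The time $t-\tau(t)$ never precedes the start of the current rest or pulse. Therefore $y(t)=y(0)w(t)$ for $t\ge0$, where $w$ is a fixed function with $w(0)=1$. The $j$th rest multiplies $|w|$ by $\lambda^{-j}$, and each pulse multiplies it by $\lambda$. Thus $|w|=\lambda^{-j}$ at the end of the $j$th rest, $|w|=1$ at the end of every block, and $|w|\le3$ throughout.

It follows that (\ref{trap}) holds with $s=0$ at every equilibrium. Since $\cX$ vanishes on the rests, whose lengths tend to infinity, the semistable system $\dot u=0$, $\dot y=-y$ is a limiting delay system. Yet no solution of (\ref{cex1}) with $y(0)\ne0$ converges.
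\end{example}

\begin{example}[Assumption~\ref{A} cannot be dropped]\label{ex2}
Keep $\tau$ and $w$ from Example~\ref{ex1}. Write $\sat_a(\xi)=\max\{-a,\min\{\xi,a\}\}$, $\bar\xi=\sat_1(\xi)$, and $\Delta(t)=y(t)-y(t-\tau(t))$. The system
\begin{equation}\label{cex2}
\dot u=-\bar u\bar v,\qquad\dot v=-\bar v(\bar v+|\bar\Delta|),\qquad\dot y=-y+\sat_{|u|}(\Delta)
\end{equation}
is globally Lipschitz and has the form (\ref{DS}), with delays $\tau$ and $0$. Since $\Delta$ vanishes on the rests, a limiting delay system is
\[
\dot u=-\bar u\bar v,\qquad\dot v=-\bar v^2,\qquad\dot y=-y.
\]
Let $\cD$ consist of the zero history and all histories with $v(0)>0$. Both systems preserve $\cD$, and $\cE\cap\cD=\{0\}$. Along solutions of either system in $\cD$, the functions $|u|$ and $v$ are nonincreasing and $|\dot y+y|\le|u|$. Hence $|y(t)|\le\max\{|y(s)|,|u(s)|\}$ for $t\ge s$, and both systems satisfy (\ref{trap}). For the limiting system, $v(0)>0$ gives $v(t)\sim1/t$, so $\int_0^\infty\bar v=\infty$ and $u\to0$. All its solutions in $\cD$ thus tend to $0\in\cD$. Every hypothesis of Theorem~\ref{main} other than Assumption~\ref{A} is therefore satisfied.

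Now let $0<c\le1/12$ and $y=cw$, so that $|\Delta|\le6c$. Solve the first two equations of (\ref{cex2}) with this $\Delta$, $u(0)=12c$, and $v(0)=\eta\in(0,1]$. Then $0<v(t)\le\eta\exp(-\int_0^t|\Delta|)$. The last pulse of every block starts with $|w|=1/\lambda$, so it contributes the same amount $\kappa>0$ to $\int|\Delta|$. Consequently,
\[
\int_0^\infty v(t)\,{\rm d}t\le\eta\Big(\ln\lambda+\frac{13}{4}\Big)\sum_{j\ge1}j\exp(-(j-1)\kappa)\le\ln2
\]
for all small $\eta$. For such $\eta$ we have $u\ge6c\ge|\Delta|$, so the third equation of (\ref{cex2}) reduces to $\dot y(t)=-y(t-\tau(t))$, which $cw$ satisfies. Thus there are constant histories $(12c,\eta,c)\in\cD$ arbitrarily close to $0$ whose solutions do not converge.
\end{example}

\subsection{Specialization to Linear Consensus Protocols}

Consider $n$ agents with scalar states $x^1,\ldots,x^n$, governed by
\begin{equation}\label{cons}
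\dot x^i(t)=\sum_{k=1}^m\sum_{l=1}^n a_{ilk}\big(x^l(t-\tau_k(t))-x^i(t)\big),\qquad a_{ilk}\ge0.
\end{equation}
Here (\ref{trap}) can be checked directly, and Assumption~\ref{A} holds because $\cD=\cC$.

\begin{corollary}
Suppose that, for some sequence $t_j\to\infty$ and all $k$, $\tau_k(t_j+\cdot)\to h_k$ uniformly on compact subsets of $[0,\infty)$. If the protocol with the constant delays $h_k$ is semistable relative to $\cC$, then so is (\ref{cons}), and every solution of (\ref{cons}) converges to an equilibrium.
\end{corollary}

\begin{IEEEproof}
Suppose all components of the history $x_s$ are at most $M$, and let $\eta>0$. At a first time $t>s$ when some component reaches $M+\eta(1+t-s)$, its derivative would be at least $\eta$, whereas (\ref{cons}) makes it nonpositive. Letting $\eta\to0$, we see that all components remain at most $M$. By linearity, this applies to $\pm(x-e)$ for every $e\in\cE$. Hence (\ref{trap}) holds, and $x$ and $\dot x$ are bounded on $[0,\infty)$.

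The bound on $\dot x$ gives $|\cX(t)|\le K\sum_k|\tau_k(t)-h_k|$ for $t\ge h$, with a constant $K$ depending on the solution. Thus Definition~\ref{lim} is satisfied and Theorem~\ref{main} applies. Convergence extends from solutions near $0$ to all solutions by scaling.
\end{IEEEproof}

This includes the case $\tau_k(t)\to h_k$ considered in \cite{Hui}. Sufficient conditions for semistability of the constant-delay protocol are given in \cite{CHHR}. We make no assertion about the value of the limit.

\section{Conclusion}

Hui's test for semistability follows from a comparison, over a finite time interval, with one solution of the limiting delay system. No differential inclusion, diagonal argument, or invariance theorem for limit sets is needed. The test requires stability that is uniform in the starting time and a set of histories that contains the relevant limit points, and neither requirement can be removed.

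\end{document}
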